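# Lower Bounds for Facility Location for Selfish Commuters with Nonincreasing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facility Location for Selfish Commuters asks for facilities, and an equilibrium flow to them, of minimum total cost. Consider undirected networks with a common opening cost and nonincreasing edge costs $\ell(x)$ for which $x\ell(x)$ is nondecreasing and concave. Here Lianeas, Mertzanidis and Nikolidaki choose facilities within $O(\log|S|)$ times the Price of Anarchy of the optimum, where $S$ is the set of sources. We prove two lower bounds for this setting.

If only the facilities are output, and they are charged for their best equilibrium, the Price of Anarchy can be replaced by its logarithm, but a ratio of $\Omega(\log|S|)$ is NP-hard. If an equilibrium flow must be output too, then for every constant $\gamma>0$ a ratio of $|S|^{1-\gamma}$ is CLS-hard, even when the Price of Anarchy is at most $1+\gamma$. A ratio of $|S|$ is trivial. The second bound holds for exact equilibria with unit demands, and for inverse-polynomially approximate equilibria with arbitrary demands. It comes from showing that computing an approximate Nash flow to a single given facility is CLS-complete.

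## 1 Introduction

Facility Location problems trade the cost of opening facilities against the cost of reaching them. Congestion Games describe the second cost when travellers share a network and choose their own paths. Lianeas, Mertzanidis and Nikolidaki [19] combined the two. In *Facility Location for Congesting Commuters* (FLCC) a planner opens facilities and routes the demands. In *Facility Location for Selfish Commuters* (FLSC) the routing has to be a Nash flow.

One of their two settings models economies of scale. The network is undirected and all facilities have the same opening cost. The cost functions are *good*: $\ell_e(x)$ is nonincreasing, while $x\ell_e(x)$ is nondecreasing and concave. They give an $O(\log|S|)$-approximation for FLCC [19, Theorem 5]. They deduce that the same facilities are an $O(\log|S|)\cdot PoA(D)$-approximation for FLSC, where $PoA(D)$ is the Price of Anarchy of the class $D$ of cost functions [19, Corollary 1]. The only superconstant lower bound they record is $\Omega(\log\log|S|)$, inherited from the Cost-Distance problem [9].

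The corollary invites two improvements. One is a better ratio. The other is to return the Nash flow along with the facilities, as their scheme for nondecreasing costs does approximately. This work gives limits for both. All results below are for the setting just described.

**Contribution:** Our first result concerns algorithms that output only the facilities, which are charged for their best Nash flow as in [19]. A standard potential argument replaces $PoA(D)$ by $1+\ln PoA(D)$ for classes that contain the constants (Lemma 1). We show that a logarithm is unavoidable (Theorem 1). It is NP-hard to achieve a ratio of $c_0\log|S|$, for an absolute constant $c_0>0$, on instances with polynomially bounded demands and Price of Anarchy. For every large fixed bound $\rho$ on the Price of Anarchy, a ratio of $c_0\log\rho$ is NP-hard. The same construction shows that the worst ratio between the optima of FLSC and FLCC is $\Theta(\log\rho)$.

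Our second result concerns algorithms that also output the flow. Opening a facility at every source gives ratio $|S|$. For every constant $\gamma>0$, ratio $|S|^{1-\gamma}$ is CLS-hard (Theorem 4). This holds even if all edge costs lie in $[1,3]$ and the Price of Anarchy is at most $1+\gamma$, where the corollary of [19] promises facilities with ratio $O(\log|S|)$. It holds for exact Nash flows with unit demands, and for $|S|^{-\gamma}$-Nash flows with arbitrary demands. If both restrictions are imposed together, the problem becomes easy again (Section 5).

The obstacle is the equilibrium itself. It is remarked in [19] that equilibria can be computed by convex programming. That is true for nondecreasing costs, but for nonincreasing costs the potential is concave. We prove that finding an $\epsilon$-Nash flow to one given facility is CLS-complete, already for the cost functions that arise from Cost-Distance (Theorem 3).

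**Related Work:** Cost-Distance was introduced by Meyerson et al. [20], and its $\Omega(\log\log|S|)$ hardness is due to Chuzhoy et al. [9]. For buy-at-bulk design, logarithmic hardness is known when nodes carry costs; see Gholami and Hajiaghayi [15], who study the integrality gap for edge costs. Our bounds come from selfishness and say nothing new about Cost-Distance or FLCC.

Lemma 1 uses the potential method of Anshelevich et al. [4]. For weighted atomic players in undirected networks, Albers [1] gave a nearly logarithmic lower bound on the Price of Stability. Augustine et al. [5] proved that the Price of Stability of a broadcast game is APX-hard to approximate. Our fan gadget adapts the dyadic pattern behind the lower bounds for online Steiner tree [17].

Syrgkanis [22] proved PLS-completeness for pure equilibria of atomic cost-sharing games. This does not cover Nash flows, which may split and may be saddle points of the potential. The class CLS was defined in [10], equals PPAD ∩ PLS [13], and is hard under cryptographic assumptions [16]. Its complete problems include mixed equilibria of congestion games [6], KKT points of quadratic programs [14], and mixed equilibria of atomic network congestion games with increasing costs [3]. These results need exponential precision, and the nonatomic version of the last problem is convex.

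We borrow four ideas:

- decoding a solution to one of two problems [3, 7, 13];
- geometrically decreasing weights [18];
- certifying progress one bit at a time [21];
- approximating a derivative by a staircase [8].

We also use, as a black box, the PPAD-hardness of quadratic min-max optimization [8]; see also [2, 7].

## 2 Preliminaries

An instance consists of a connected undirected network $G(V,E)$, possibly with parallel edges, sources $S\subseteq V$ with demands $w_s>0$, good cost functions $\ell_e$, and an opening cost $B$. We write $W$ for the total demand and $w_{\min}$ for the smallest one.

**Cost functions.** Our lower bounds use only *Cost-Distance functions*
$$\ell(x)=l+\frac{c}{\max\{\tau,x\}},\qquad l,\tau>0,\ c\ge0,$$
with rational parameters. This is the form used in [19, Theorem 4], with $\tau$ allowed to depend on the edge. These functions are good, because $x\ell(x)=lx+c\min\{x/\tau,1\}$.

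**Flows.** Given facilities $F\subseteq V$, a flow routes every demand to $F$ along simple paths. Its load on edge $e$ is $x_e$ and its routing cost is $RC(x)=\sum_e x_e\ell_e(x_e)$. A *forest flow* follows a forest with one facility in each tree.

**Equilibria.** A flow is *$\epsilon$-Nash* if every path that carries flow costs at most $\epsilon$ more than a cheapest path from its source to $F$. A Nash flow is a $0$-Nash flow. The definition in [19] also constrains paths all of whose edges carry flow. The difference is immaterial here: our hardness arguments use only the weaker condition, and the exact Nash flows we exhibit are forest flows, for which the two agree.

**Spread.** The *spread* of an instance is the least $\rho$ with $\ell_e(0)\le\rho\,\ell_e(x)$ for all $e$ and $x$. If $x$ is a Nash flow and $y$ is any flow to the same facilities, then $RC(x)\le\sum_e y_e\ell_e(x_e)\le\rho\,RC(y)$.

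Conversely, put $\ell$ in parallel with the constant $\ell(0)$. Sending a demand $w$ over the constant edge is a Nash flow that costs $\ell(0)/\ell(w)$ times the optimum. So if $D$ contains the constants, $PoA(D)$ is the supremum of the spreads.

**Solutions and Objective.** Let $C(F)$ be $B|F|$ plus the least routing cost of a Nash flow to $F$, and let $OPT=\min_F C(F)$. In the *placement* version of FLSC an algorithm outputs $F$ and pays $C(F)$. In the *routed* version it outputs $F$ and an $\epsilon$-Nash flow $x$, and pays $B|F|+RC(x)$. Both are compared with $OPT$. Since $OPT\ge B$, choosing $F=S$ gives ratio $|S|$ in both.

## 3 Instances with a Large Price of Anarchy

This section treats the placement version. We begin with the upper bound.

**Lemma 1.** *Let $x$ be a flow to $F$ in an instance of spread $\rho$. There is a forest Nash flow to $F$ of routing cost at most $(1+\ln\rho)RC(x)$. An $\epsilon$-Nash flow with this bound is found by $O(1+|V|W\max_e\ell_e(0)/(\epsilon w_{\min}))$ shortest path computations.*

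*Proof.* Let $\Phi(x)=\sum_e\int_0^{x_e}\ell_e$. For $0<u\le x_e$ we have $\ell_e(x_e)\le\ell_e(u)\le\ell_e(x_e)\min\{\rho,x_e/u\}$. Integrating gives $RC\le\Phi\le(1+\ln\rho)RC$.

Let $x'$ follow a shortest path forest for the lengths $\ell_e(x_e)$. By concavity,
$$\Phi(x)-\Phi(x')\ \ge\ \sum_e\ell_e(x_e)(x_e-x'_e)\ \ge\ 0 .$$
If $x$ is a forest flow and is not $\epsilon$-Nash, for some $\epsilon\ge0$, the sum exceeds $\epsilon w_{\min}$. Now iterate. There are finitely many forest flows, and $\Phi\le|V|W\max_e\ell_e(0)$. ∎

Hence the facilities returned by [19, Theorem 5] have ratio $O(\log|S|)\cdot(1+\ln\rho)$.

### The Construction

We reduce from Set Cover. A single uncovered element will make a shared edge cheap. This draws the heaviest commuters away from the paths they subsidize, and the lighter ones then leave too, one scale at a time.

Take a set system on $n$ elements, each lying in some set, and integers $1\le k\le n$ and $h\ge2$. Put $R=2hkn$ and $B=2hn4^h$, so that $kB=R4^h$. The network has the following parts.

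- A root $t$ with demand $2^hhkB$, and a node $a$ joined to $t$ by the *alarm edge*, of cost $\frac12+2/\max\{1,x\}$.
- A node for every set and for every element. An element has demand $8$. It is joined to $a$, and to each set containing it, by edges of constant cost $3$.
- $R$ *fans*, which share only $t$. A fan is a path $t=v_0,v_1,\dots,v_{2^h}$ whose edges cost $4\cdot2^{-h}+8\cdot2^h/\max\{1,x\}$. Its *tip* $v_{2^h}$ has demand $8\cdot4^h$ and is joined to $a$ by an edge of constant cost $3$.

For $0<i<2^h$, the *rank* of $v_i$ is the largest $r$ such that $2^r$ divides $i$. A node of rank $r$ has demand $4^r$ and a *spoke* to $t$ of constant cost $3\cdot2^{h-r}\ge6$.

A fan has $2^{h-r-1}$ nodes of rank $r$, so its total demand is below $9\cdot4^h$. The spread of the instance is $1+2\cdot4^h$.

### The Analysis

**Lemma 2.** *If $k$ sets cover all elements, then $OPT\le48kB$.*

*Proof.* Open $t$ and the $k$ sets. Send every element to an adjacent open set, which is a cheapest path for it. Send the demand of every fan along its path to $t$.

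Each path edge carries the demand of the tip, so it costs at most $5\cdot2^{-h}$. Hence every fan node pays at most $5$ per unit. Any alternative uses a spoke, which costs at least $6$, or passes through $a$, which costs at least $3+\frac52$. So this is a Nash flow. The total cost is at most $(k+1)B+24n+45R4^h\le48kB$. ∎

**Lemma 3.** *If $C(F)<hkB/2$, then every element belongs to $F$ or lies in a set that belongs to $F$. In particular, $F$ yields a cover with fewer than $hk/2$ sets.*

*Proof.* Fix a Nash flow attaining $C(F)$. Every suffix of a flow-carrying path is a cheapest path to $F$, and no flow leaves a facility. Every edge costs at least $2^{-h}$, so the demand of $t$ forces $t\in F$. Also $|F|<hk/2\le R/2$, so more than half of the fans contain no facility other than $t$. Call these fans *empty*.

Suppose some element violates the claim. Its route through $a$ costs at most $3+\frac52$ and any other route costs at least $6$. So its 8 units go to $a$.

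If $a\notin F$, all flow reaching $a$ continues on the alarm edge, because the other edges at $a$ cost $3>\frac52$. The alarm edge then costs at most $\frac34$. So whether or not $a\in F$, the distance from $a$ to $F$ is at most $\frac34$, and no flow goes from $a$ to a tip.

Consider an empty fan. Its tip reaches $F$ through $a$ at cost at most $\frac{15}{4}$. Any other route uses a spoke or the whole path, and costs more than $4$. So all flow at the tip leaves for $a$.

We show by descending induction on rank that all flow at any other node of the fan, apart from $t$, leaves by that node's spoke. Let $v_i$ have rank $r$, and consider the segment from $v_{i-2^r}$ to $v_{i+2^r}$. Each end is $t$, the tip, or a node of higher rank, so no flow enters the segment there. The load on each of its edges is therefore at most the demand of its interior,
$$\sum_{r'\le r}2^{r-r'}4^{r'}<2\cdot4^r .$$
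Walking from $v_i$ to an end thus costs at least $2^r\cdot8\cdot2^h/(2\cdot4^r)=4\cdot2^{h-r}$, which is more than the spoke of $v_i$. The other spokes in the interior have lower rank and also cost more. This completes the induction.

An empty fan therefore pays at least $\sum_{r<h}2^{h-r-1}\cdot4^r\cdot3\cdot2^{h-r}=\frac32h4^h$. Together the empty fans pay more than $\frac34hkB$, a contradiction. ∎

**Theorem 1.** *There is a constant $c_0>0$ for which the following hold, with Cost-Distance functions.*

1. *Unless P = NP, the placement version has no polynomial-time $c_0\log|S|$-approximation, even if the demands are polynomially bounded integers and the spread is polynomially bounded.*
2. *For every sufficiently large fixed $\rho$, unless P = NP, it has no polynomial-time $c_0\log\rho$-approximation on instances of spread at most $\rho$.*
3. *Over instances of spread at most $\rho$, the supremum of the ratio between the optima of FLSC and FLCC is $\Theta(\log\rho)$ as $\rho\to\infty$.*

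*Proof.* Run an algorithm of ratio below $h/96$ for every $k$, and keep the smallest cover obtained. By Lemmas 2 and 3, this approximates Set Cover within $h/2$. It is NP-hard to approximate Set Cover within $\frac12\ln n$ [11].

For part 1 take $h=\lfloor\ln n\rfloor$, and note that $|S|\le n^4$ for large $n$. For part 2 take the largest $h$ with $1+2\cdot4^h\le\rho$.

For part 3 use the same $h$, with $k=1$ and $n=h$ elements in singleton sets. Lemma 3 gives $OPT\ge hB/2$. In FLCC we may open only $t$, send the elements through $a$, and send the fans along their paths. This costs at most $B+44n+45B\le47B$. The matching upper bound is Lemma 1. ∎

## 4 Instances with Price of Anarchy Close to One

We now turn to the routed version. We first encode an arbitrary CLS problem as a minimization problem in which each variable needs only inverse-polynomial accuracy relative to its own scale. We then simulate that problem by a network.

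Since CLS = PPAD ∩ PLS [13], an instance of a CLS problem reduces both to a PLS-complete problem and to a PPAD-hard problem. It suffices to solve either of the two resulting instances.

For PLS we use ITER (see [13]). We are given a circuit computing a map $\Gamma$ on $n$-bit numbers. A number $u$ is *active* if $\Gamma(u)>u$, and $0$ is active. The task is to find an active $u$ for which $\Gamma(u)$ is not active. For PPAD we use the following result.

**Theorem 2 ([8, Theorem 4.1]).** *The following is PPAD-hard, even for inverse-polynomial $\delta$. Given a quadratic polynomial $f(y,s)$ with coefficients in $[-1,1]$, find $y,s\in[0,1]^d$ such that, for all $i$ and all $\xi\in[0,1]$,*
$$\partial_{y_i}f\cdot(y_i-\xi)\le2\delta\qquad\text{and}\qquad\partial_{s_i}f\cdot(\xi-s_i)\le2\delta. \tag{1}$$

After scaling $f$ and $\delta$, we may assume that $\delta\le\frac14$ and that all partial derivatives of $f$ lie in $[-\frac12,\frac12]$.

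### Scaled Programs

A *spline* is a continuously differentiable, piecewise polynomial function of one variable, with $O(1)$ pieces of degree $O(1)$. A function is *tame* if it is given by a formula of depth $O(1)$ and polynomial size whose gates are affine combinations and splines. All coefficients and breakpoints must be rationals of polynomially bounded absolute value. Products are available, since $xy=\frac12((x+y)^2-x^2-y^2)$. On a polynomially bounded box, a tame function, its partial derivatives and their Lipschitz constants are polynomially bounded.

A *scaled program* is a sum $P(z)=\sum_\nu\alpha_\nu g_\nu(z)$ of polynomially many terms. Each $g_\nu$ is tame. The weights $\alpha_\nu\in(0,1]$ are written in binary and may be exponentially small. Each variable $z_a$ ranges over a polynomially bounded interval of length at least 1. Its *scale* $\omega_a$ is the largest weight of a term containing it.

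A point is *$\epsilon$-stationary* if, for every $a$:

- $\partial_aP\le\epsilon\omega_a$, unless $z_a$ is at the lower end of its interval;
- $\partial_aP\ge-\epsilon\omega_a$, unless $z_a$ is at the upper end.

### The Program

The program searches for a large active number. For each $k$ there is a *head*, which is rewarded for holding an active number that improves bit $k$. A circuit of very small weight computes the successor of the best number held. This signal is too weak to move a head. So it is passed up a chain of stages, each of which checks it and repeats it at a larger weight.

A register that is pulled toward one valid value may come to rest on the rim of the well around another, where the two forces cancel. We give each stage $d$ registers, and arrange that if all of them rest on rims, then their heights solve (1).

**Witnesses.** Fix a NAND circuit that tests whether a number is active. The *transcript* of $u$ is the vector $v\in\{0,1\}^M$ that lists the bits of $u$, most significant first, and then the gate values, ending with the output. The program has variables $\beta_1,\dots,\beta_n\in[0,1]$. When these are Boolean, a *$k$-witness* is the transcript of an active number with leading bits $\beta_1\cdots\beta_{k-1}1$.

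The $k$-witnesses are the Boolean common zeros of at most $2M$ polynomials $Q$. These are $v_g-1+v_{g'}v_{g''}$ for each gate $g$ with inputs $g',g''$, together with $v_M-1$, $v_k-1$, and $v_a-\beta_a$ for $a<k$. For $v\in[0,1]^M$ define the *height*
$$H_k(v)=\sum_a v_a(1-v_a)+\sum_QQ(v)^2 .$$
For Boolean $v$ and $\beta$ the height is an integer. It is zero exactly at $k$-witnesses.

Put $\kappa=(\delta/(320M))^2$. If $H_k(v)\le4\kappa$, then each $v_a$ is within $8\kappa$ of $\{0,1\}$ and each $|Q(v)|\le2\sqrt\kappa$. Since $|\partial_aQ|\le2$ and $16\kappa+16M\sqrt\kappa\le\delta/10$, we get
$$H_k(v)\le4\kappa\ \Longrightarrow\ \begin{cases}|\partial_aH_k(v)-1|\le\delta/10&\text{if }v_a\le\frac12,\\ |\partial_aH_k(v)+1|\le\delta/10&\text{if }v_a>\frac12.\end{cases}\tag{2}$$

**Three splines.** Let $\sigma(\theta)=3\theta^2-2\theta^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. Define $\psi(H)$ and $\chi(H)$ by $\psi(0)=\chi(0)=0$ and the following derivatives with respect to $H$, where $\theta=H/\kappa-2$:
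$$\psi'=\begin{cases}1&\theta\le-1\\-\theta&-1\le\theta\le0\\0&\theta\ge0,\end{cases}\qquad\chi'=\begin{cases}1+\delta&\theta\le0\\1+\delta(1-2\theta)&0\le\theta\le1\\(1-\delta)(2-\theta)&1\le\theta\le2\\0&\theta\ge2.\end{cases}$$

**Stages.** For $1\le k\le n$ and $2k\le j\le J$, with $J$ defined below, there is a stage $(k,j)$ of *level* $j$. Stage $(k,2k)$ is *head $k$*. A stage has its own *registers* $v^1,\dots,v^d\in[0,1]^M$ and its own variables $y\in[0,1]^d$. Within a stage, write
$$H^i=H_k(v^i),\qquad\theta_i=H^i/\kappa-2,\qquad s_i=\sigma(\theta_i),\qquad b_i=\sigma(1-H^i/\kappa).$$
The *output* of the stage is the tame vector function
$$\sum_i\sigma\Big(b_i-\sum_{i'<i}b_{i'}\Big)v^i .$$

A register is *locked* if $H^i=0$ and *free* if $H^i>\kappa$. If all registers are locked or free, the output is the first locked register, or the zero vector if there is none. Near a free register $b_i$ vanishes identically, so the output has zero derivative with respect to that register.

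**Bits.** A *bit* of level $j$ with *rule* $\varphi$ is a variable $z\in[0,1]$ with the term $\lambda^jz(\frac12-\varphi)$. The parameter $\lambda$ is chosen below.

The variable $\beta_k$ is a bit of level $2k+1$. Its rule is the $k$-th coordinate of the output of head $k$.

Let $\Pi$ be a NAND circuit that reads the outputs of all heads. It takes the largest number $u$ written in their first $n$ coordinates, and returns the transcript of $\Gamma(u)$. Each input and gate of $\Pi$ is a bit. They receive the levels $2n+2,\dots,J$ in topological order, which defines $J$. The rule of an input is the corresponding coordinate of a head's output. The rule of a gate with inputs $z',z''$ is $1-z'z''$.

**Terms of a stage.** The *input* $v^*$ of stage $(k,j)$ is the output of stage $(k,j+1)$ if $j<J$, and the output of $\Pi$ if $j=J$. The stage contributes a *well term* and a *steering term*:
$$\lambda^j\sum_i\psi(H^i)\qquad\text{and}\qquad\lambda^{j+2}\Big[\sum_i\Big(\sum_a(1-2v_a^*)v_a^i+\chi(H^i)\Big)+\kappa f(y,s)\Big].$$

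Apart from their weights, all terms are tame and independent of $\lambda$. Let $\Lambda\ge1$ be a polynomial bound on $\sum_\nu|\partial_ag_\nu|$ for all $a$. Put $\lambda=1/(10\Lambda)$ and $\epsilon=\lambda^2\kappa\delta/10$.

### The Analysis

Fix an $\epsilon$-stationary point.

**Lemma 4.** *Every bit is Boolean and equals its rule. Every register is locked or free.*

*Proof.* A bit or register coordinate of level $j$ occurs in one term of weight $\lambda^j$, namely its bit term or well term. Call this its *own* term. It depends only on the bit or stage itself and on variables of smaller level.

All other terms containing the variable have weight at most $\lambda^{j+1}$:

- A register occurs in its stage's steering term, of weight $\lambda^{j+2}$, and in the terms that read the stage's output, of weight at most $\lambda^{j+1}$.
- The bit $\beta_k$ occurs through $H_{k'}$ with $k'>k$, in terms of weight at most $\lambda^{2k+2}$.
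- A bit of $\Pi$ occurs in later gates and in steering terms of weight $\lambda^{J+2}$.

These terms change $\lambda^{-j}\partial P$ by at most $\Lambda\lambda=\frac1{10}$. So the variable equals $0$ if the derivative of its own term is at least $\lambda^j/2$. It equals $1$ if that derivative is at most $-\lambda^j/2$.

Now induct on the level. The rule of a bit is Boolean by induction, so the bit equals it. If a register has $H^i\le\kappa$, then $\psi'(H^i)=1$, and (2) forces all its coordinates to be Boolean. Then $H^i$ is an integer, so it is $0$. ∎

**Lemma 5.** *Suppose the input of stage $(k,j)$ is a $k$-witness. Then its output is a $k$-witness, or its pair $(y,s)$ satisfies (1).*

*Proof.* If some register is locked we are done, so assume all are free. Then only the two terms of this stage have nonzero derivatives with respect to its registers. Writing $f_i=\partial_{s_i}f(y,s)$, we have
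$$\lambda^{-j-2}\,\partial_{v^i_a}P=1-2v_a^*+\mu_i\,\partial_aH_k(v^i),\qquad\mu_i=\lambda^{-2}\psi'(H^i)+\chi'(H^i)+\sigma'(\theta_i)f_i .$$
In these units the stationarity tolerance is $\epsilon\lambda^{-2}\le\delta/10$.

If $H^i\ge4\kappa$, then $\mu_i=0$. Stationarity then forces $v^i=v^*$, whose height is $0$, a contradiction. So $\kappa<H^i<4\kappa$, and $v^i$ is not Boolean. At a fractional coordinate $a$,
$$|1-2v^*_a+\mu_i\,\partial_aH_k(v^i)|\le\delta/10 .$$
Moreover $\mu_i\ge0$, because wherever $\sigma'\ne0$ we have $\chi'\ge\frac34\ge|\sigma'f_i|$. Together with (2), this gives $|\mu_i-1|\le\delta/2$.

If $\theta_i\le0$ then $\mu_i\ge1+\delta$, and if $\theta_i\ge1$ then $\mu_i\le1-\delta$. Hence $0<\theta_i<1$ and
$$|\delta(1-2\theta_i)+6\theta_i(1-\theta_i)f_i|\le\delta/2 .$$

Suppose $f_i>0$. Then $\theta_i>\frac14$ and $6\theta_i(1-\theta_i)f_i\le\frac32\delta$, so $(1-\theta_i)f_i\le\delta$. Since $1-s_i=(1-\theta_i)^2(1+2\theta_i)\le2(1-\theta_i)$, we get $(1-s_i)f_i\le2\delta$. Symmetrically, $f_i<0$ gives $s_i|f_i|\le2\delta$. This is the condition on $s$ in (1).

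The variables $y$ occur only in the steering term, through $\kappa f$. Their stationarity gives the condition on $y$, since $\epsilon/\kappa\le\delta$. ∎

**Lemma 6.** *An $\epsilon$-stationary point yields, in polynomial time, a solution of the ITER instance or of (1).*

*Proof.* Suppose no stage satisfies (1). By Lemma 4, each head $k$ outputs a $k$-witness or zero, and $\beta_k=1$ exactly in the first case. So the number $u$ computed by $\Pi$ is active.

Read $\beta=\beta_1\cdots\beta_n$ as a number. Then $u\ge\beta$. This is clear if $\beta=0$. Otherwise let $k$ be the last index with $\beta_k=1$, and note that head $k$ holds a number with leading bits $\beta_1\cdots\beta_k$.

Suppose $\Gamma(u)$ is active. Since $\Gamma(u)>\beta$, at the first position $k$ where they differ, $\Gamma(u)$ has a $1$ and $\beta_k=0$. So the output of $\Pi$ is a $k$-witness. Applying Lemma 5 to the stages $(k,J),(k,J-1),\dots,(k,2k)$ shows that head $k$ outputs a $k$-witness. Then $\beta_k=1$, a contradiction. So $u$ solves ITER. ∎

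### From Programs to Networks

Call a scaled program *simple* if its variables range over $[1,2]$ and
$$P(z)=\sum_{a<b}q_{ab}z_az_b+\sum_ah_a(z_a),\qquad q_{ab}=q_{ba}\ge0,$$
where $\sum_bq_{ab}$, $|h_a'|$ and the Lipschitz constant of $h_a'$ are at most $L\omega_a$, for a polynomially bounded $L\ge1$. The next lemma is a penalty argument, proved in Appendix A.

**Lemma 7.** *Finding an $\epsilon$-stationary point of a scaled program, for inverse-polynomial $\epsilon$, reduces in polynomial time to the same problem for a simple program, with another inverse-polynomial tolerance.*

**Lemma 8.** *Given a simple program, an inverse-polynomial $\epsilon\le1$ and a constant $A\ge10$, one can construct in polynomial time a network with one facility $t$, and a number $\epsilon_0>0$, such that every $\epsilon_0$-Nash flow yields an $\epsilon$-stationary point. The cost functions are Cost-Distance functions with values in $[A,3A]$, and the spread is at most $1+3/A$. Every source has a path to $t$ that always costs at most $3A$. We may require either that* (a) *$\epsilon_0$ is inverse polynomial, or that* (b) *all demands equal 1.*

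*Proof.* Put $r_a=1$ in case (a) and $r_a=\omega_a$ in case (b). Let
$$m_a=\omega_a/r_a,\qquad\bar q_{ab}=q_{ab}(1/r_a+1/r_b).$$
After multiplying $L$ by twice the number of variables, we have $\sum_b\bar q_{ab}\le Lm_a$. In case (b) this uses $q_{ab}\le L\omega_b$. Set $K=\lceil100L^2/\epsilon\rceil$, $N=K^2$ and $\epsilon_0=\min_ar_a/N$. For $z\in[1,2]$ define
$$U_a(z)=\frac{Km_a}{z}+\frac{h_a'(z)}{r_a}+\sum_bq_{ab}\Big(\frac1{r_a}-\frac{2-z}{r_b}\Big).$$
The function $U_a(z)-Km_a/z$ is bounded by $2Lm_a$ and is $2Lm_a$-Lipschitz. Hence $U_a$ is positive, strictly decreasing and $2Km_a$-Lipschitz.

*The network.* Each variable has a *hub* $a$. It is joined to $t$ by an edge of cost $A+r_a\pi_a$, where $\pi_a=\min\{3,Km_a/x_a\}$ and $x_a$ is the load of this edge. All other edges have constant cost.

- Each hub $a$ has $N+1$ *private sources*, joined to it at cost $A$. One has demand $U_a(2)$ and no other edge. For $i=1,\dots,N$, the $i$-th has demand $U_a(1+\frac{i-1}N)-U_a(1+\frac iN)$ and an edge to $t$ of cost $2A+r_a(1+\frac iN)$.
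- Each pair $a<b$ with $q_{ab}>0$ has $N$ *shared sources*, each of demand $\bar q_{ab}/N$. The $i$-th is joined to $a$ at cost $A+2$ and to $b$ at cost $A+2+\Delta_i$, where $\Delta_i=r_a-2r_b+\frac iN(r_a+r_b)\in[-2,2]$.

In case (b) we have $m_a=1$, and all demands are polynomially bounded. Round them up to multiples of $1/N'$, where $N'$ is $N$ times the number of sources. This changes each estimate of a hub's load below by at most $m_a/N$. Then split every source into identical copies of demand $1/N'$, and rescale the unit of flow so that these demands become 1. We carry out the analysis in the original unit.

*Reading a flow.* Every source has a path of cost at most $2A+7$, while a path with three or more edges costs at least $3A$. So an $\epsilon_0$-Nash flow uses only paths with at most two edges. Let $z_a$ be the point of $[1,2]$ nearest to $\pi_a$.

Private source $i$ sends all its demand through $a$ if $1+\frac iN>z_a+\frac1N$. It sends none if $1+\frac iN<z_a-\frac1N$. So the private sources load $a$ with $U_a(z_a)$, up to an error of $4Km_a/N=4m_a/K$. The shared sources add at most $Lm_a$.

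It follows that $|x_a-Km_a/z_a|\le4Lm_a$. In particular $x_a>Km_a/3$, so $\pi_a=Km_a/x_a$ and
$$|\pi_a-z_a|=\pi_az_a\,\frac{|x_a-Km_a/z_a|}{Km_a}\le\frac{24L}K .$$

Shared source $i$ of the pair $a<b$ compares $r_a\pi_a-r_b\pi_b$ with $\Delta_i$. It sends everything to $a$ if $\Delta_i$ exceeds $r_az_a-r_bz_b$ by more than $(r_a+r_b)(24L/K+1/N)$. It sends everything to $b$ if $\Delta_i$ falls short by more than this amount. The $\Delta_i$ are evenly spaced over the range of $r_az_a-r_bz_b$. So these sources load $a$ with
$$\frac{q_{ab}}{r_b}(2-z_a)+\frac{q_{ab}}{r_a}(z_b-1),$$
up to an error of $\bar q_{ab}(24L/K+2/N)$. They load $b$ with the rest, which is the same expression with $a$ and $b$ exchanged.

Adding all contributions and using the definition of $U_a$ gives
$$\Big|x_a-\frac{Km_a}{z_a}-\frac{\partial_aP(z)}{r_a}\Big|\le\frac{31L^2}{K}\,m_a\le\epsilon m_a .$$
If $z_a>1$, then $\pi_a\ge z_a$, so $x_a\le Km_a/z_a$ and $\partial_aP\le\epsilon m_ar_a=\epsilon\omega_a$. Likewise, $z_a<2$ gives $\partial_aP\ge-\epsilon\omega_a$. ∎

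Take $A\ge3/\gamma$ and divide all costs by $A$. Lemmas 6–8 then give the hardness in the next theorem. Membership is proved in Appendix B.

**Theorem 3.** *Finding an $\epsilon$-Nash flow to a given set of facilities, with Cost-Distance functions and $\epsilon>0$ written in binary, is CLS-complete. For every fixed $\gamma>0$, hardness holds with one facility, all edge costs in $[1,3]$ and spread at most $1+\gamma$. It holds* (a) *for inverse-polynomial $\epsilon$ with demands written in binary, and also* (b) *for unit demands with $\epsilon$ written in binary.*

### From Nash Flows to Facilities

**Theorem 4.** *For every fixed $\gamma\in(0,1)$, achieving ratio $|S|^{1-\gamma}$ in the routed version of FLSC is CLS-hard. This holds for Cost-Distance functions with values in $[1,3]$ and spread at most $1+\gamma$, in each of the following cases:*

- (a) *$\epsilon=|S|^{-\gamma}$, with demands written in binary;*
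- (b) *unit demands, with $\epsilon$ written in binary, and in particular when an exact Nash flow is required.*

*Proof.* Take a hard network from Theorem 3, with $n_0$ sources and tolerance $\epsilon_1$. Form $R$ copies that share only the node $t$. Choose $R$ polynomially large with $R^\gamma>2n_0$. In case (a) also require $R^\gamma\ge1/\epsilon_1$, and in case (b) put $\epsilon=\epsilon_1$. In both cases $\epsilon\le\epsilon_1$. Set $B=3W$, where $W$ is the total demand of all copies.

A Nash flow to $\{t\}$ exists by Lemma 1, and it costs at most $3$ per unit. So $OPT\le2B$. A solution of ratio $|S|^{1-\gamma}$ therefore opens at most $2(Rn_0)^{1-\gamma}<R$ facilities. Hence some copy contains no facility, except possibly $t$.

Since paths are simple, no outside flow enters that copy, and all of its own flow passes through $t$. The part of a flow-carrying path before $t$ is within $\epsilon$ of a cheapest path to $t$. Otherwise, replacing that part would contradict the $\epsilon$-Nash condition. So the restriction of the flow to this copy solves the instance of Theorem 3. ∎

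## 5 Conclusion and the Case of Polynomial Data

We gave two limits on improving the FLSC guarantee of [19] for good cost functions. For the routed version the best exponent of $|S|$ is $1$, unless CLS is solvable in polynomial time, even when the Price of Anarchy is close to one. For the placement version we do not close the gap: with polynomial spread, the best ratio lies between $\Omega(\log|S|)$ and $O(\log^2|S|)$.

Each case of Theorem 4 uses one exponentially large quantity, either $W/w_{\min}$ or $1/\epsilon$. Some such quantity is needed. Suppose that $W/w_{\min}$ and $\max_e\ell_e(0)/\epsilon$ are both polynomially bounded. Then Lemma 1 turns the output of [19, Theorem 5] into an $\epsilon$-Nash flow in polynomial time, with ratio $O(\log|S|)\cdot(1+\ln\rho)$. We do not know whether case (a) of Theorem 4 remains hard for a constant $\epsilon$.

## Appendix A: Why Simple Programs Suffice

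We prove Lemma 7 by $O(1)$ rounds of rewriting. Each round preserves the weights of the terms and the scales of the old variables. It loses only a polynomial factor in the tolerance.

**Substitution.** Suppose a term is $\alpha\,g(z,\phi_1(z),\dots,\phi_m(z))$, with $g$ and the $\phi_j$ tame and $|\phi_j|\le Y$. Introduce variables $u_j\in[-Y-1,Y+1]$, private to this term, and replace the term by
$$\alpha\Big[g(z,u)+K\sum_j(u_j-\phi_j(z))^2\Big].$$
Let $L\ge1$ be a polynomial bound on $m$, on the partial derivatives of $g$ and the $\phi_j$, and on the sup-norm Lipschitz constants of the partial derivatives of $g$. Take $K>L$, and consider an $\epsilon'$-stationary point with $\epsilon'\le1$.

The variable $u_j$ is not at an end of its interval. There, the derivative of the bracket would push it inward with magnitude at least $2K-L>1$. Hence
$$|\partial_{u_j}g(z,u)+2K(u_j-\phi_j(z))|\le\epsilon',$$
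and so $|u_j-\phi_j(z)|\le L/K$.

The derivative of the bracket with respect to an old variable $z_a$ is therefore within $L^2\epsilon'$ of
$$\partial_ag(z,u)+\sum_j\partial_{u_j}g(z,u)\,\partial_a\phi_j(z).$$
Replacing $u$ by $\phi(z)$ changes this by at most $2L^4/K$. By the chain rule, the result is the derivative of the original term divided by $\alpha$.

There are polynomially many terms, and those containing $z_a$ have $\alpha\le\omega_a$. So for polynomially large $K$ and $1/\epsilon'$, the old coordinates form an $\epsilon$-stationary point of the old program. This remains true when substitution is applied to all terms at once.

**Removing depth.** First substitute for the whole function $g_\nu$ in each term. Every term is now a quadratic polynomial plus multiples of squares $(u-\phi)^2$, where $\phi$ is a subformula. In each further round, substitute for the inputs of the top gates of these subformulas. After $O(1)$ rounds, each term is a quadratic polynomial plus multiples of squares $(u-\phi(u'))^2$, where $\phi$ is a spline and $u,u'$ are variables.

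**Removing mixed products.** Expand these squares. The only part that is neither quadratic nor a spline of one variable is $u\,\phi(u')$. Let $\hat\phi$ be an antiderivative of $\phi$, and replace this product by
$$\frac{\hat\phi(u'+\eta u)-\hat\phi(u')}{\eta}.$$
Since $\phi$ and $\phi'$ have polynomially bounded Lipschitz constants, both partial derivatives change by at most $\eta$ times a polynomial. So an inverse-polynomial $\eta$ suffices. Then substitute for $u'+\eta u$. Every term is now a quadratic polynomial plus splines of single variables.

**Fixing signs.** In each monomial $-qz_az_b$ with $q>0$ and $a\ne b$, substitute for $-z_a$. This produces $quz_b+K(u+z_a)^2$, whose mixed coefficients are positive.

Finally, map every interval onto $[1,2]$ by an increasing affine map. This preserves the signs of the mixed coefficients and changes derivatives by polynomial factors. The bounds required of a simple program hold because the terms are tame and every term containing $z_a$ has weight at most $\omega_a$. ∎

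## Appendix B: Why Nash Flows Are in CLS

By [13], it suffices to show membership in PLS and in PPAD.

**PLS.** Take the forest flows as solutions. The neighbor of $x$ is the flow $x'$ from Lemma 1. The objective is $\Phi$, computed to within $\epsilon w_{\min}/2$. If $x$ is not $\epsilon$-Nash, its neighbor has a strictly smaller objective. So every local optimum is $\epsilon$-Nash.

**PPAD.** Let $l_{\min}>0$ be the least constant part of a cost function, and put $\eta=\min\{\epsilon,l_{\min}\}/(2|V|)$. Given $x\in[0,W]^E$, let $\mathrm{dist}$ be the distance to $F$ under the lengths $\ell_e(x_e)$. At each node $u\notin F$, divide the flow among the edges $e=\{u,v\}$ in proportion to
$$\max\{0,\ \eta+\mathrm{dist}(u)-\ell_e(x_e)-\mathrm{dist}(v)\}.$$
These weights sum to at least $\eta$. They are positive only toward nodes strictly closer to $F$. So the resulting flow is acyclic, and each of its paths is within $\epsilon/2$ of a shortest one under these lengths.

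Let $T(x)\in[0,W]^E$ be its vector of loads. The map $T$ is computable in polynomial time. It has a Lipschitz constant of polynomial bit length, because the proportions do and every path has fewer than $|V|$ edges. Finding a point with $\|T(x)-x\|_\infty$ below a bound given in binary is therefore in PPAD [12].

Choose the bound so that the edge costs at $x$ and at $T(x)$ differ by at most $\epsilon/(4|V|)$. Then any path decomposition of the resulting flow is $\epsilon$-Nash. ∎
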